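# On Confidence Ellipsoids for Extreme Geometric Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and De Gooijer (2004) justified confidence ellipsoids for geometric conditional quantiles at a fixed index $u$, and then used them near the unit sphere. We let the index depend on the sample size in an arbitrary way and give a necessary and sufficient condition for the sandwich ellipsoid to have correct asymptotic coverage at all levels. The response has dimension at least two, the kernel has compact support, and the bandwidth undersmooths. The conditional density is bounded, with a tail that is neither concentrated near a ray nor extremely heavy. Under these assumptions, a finite fourth moment makes the coverage correct uniformly over the whole open unit ball. For power tails of index $\nu<4$ we find the exact threshold, which becomes more restrictive as $\nu$ increases from 2 to 4. Coverage is correct for all admissible laws if and only if $nh_n^s(1-\|u_n\|)^2$ stays away from zero, where $nh_n^s$ is the local sample size.

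**AMS subject classification:** 62G20, 62G15, 62G32.

**Key words and phrases:** Bahadur representation; confidence ellipsoids; extreme quantile; geometric conditional quantile; self-normalized sum.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^s\times\mathbb R^d$, $d\ge2$. Following Chaudhuri (1996), the geometric conditional quantile with index $u$, $\|u\|<1$, is

$$Q(u|x)=\arg\min_\theta \mathbb E\{\|Y-\theta\|-\|Y\|-\langle u,\theta\rangle\mid X=x\}.$$

Its kernel estimator $\hat Q_n(u|x)$ minimizes $\sum_iw_{n,i}\|Y_i-\theta\|-\langle u,\theta\rangle$, where $w_{n,i}=K_i/\sum_jK_j$ and $K_i=K((x-X_i)/h_n)$. Put $U(y)=y/\|y\|$ and $P(y)=(I_d-U(y)U(y)^T)/\|y\|$, both set to zero at $y=0$, and let

$$D_{1,n}=\sum_iw_{n,i}P(Y_i-\hat Q_n),\qquad \hat\Sigma_n=\sum_iw_{n,i}^2\{U(Y_i-\hat Q_n)+u\}\{U(Y_i-\hat Q_n)+u\}^T .$$

The confidence ellipsoid of nominal level $1-\alpha$ covers $Q=Q(u|x)$ when

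$$W_n(u):=(\hat Q_n-Q)^TD_{1,n}\hat\Sigma_n^{-1}D_{1,n}(\hat Q_n-Q)\le\chi^2_d(\alpha),\tag{1.1}$$

where $\chi_d^2(\alpha)$ is the upper $\alpha$-point of the $\chi^2_d$ law. Cheng and De Gooijer (2004) introduced this ellipsoid with $\tilde\Sigma_n$ in place of $\hat\Sigma_n$. The matrix $\tilde\Sigma_n$ has weights $w_{n,i}\int K^2/\sum_jK_j$ instead of $w_{n,i}^2$, and the two agree for the uniform kernel. Their theory, like the extension to functional covariates by Chowdhury and Chaudhuri (2019), keeps $u$ fixed.

Reference limits and outlier rules, however, use indices near the sphere. Cheng and De Gooijer reported that their ellipses behave well even there. This is surprising, because the normal theory for a univariate kernel quantile of level $p_n$ requires $nh_n^s(1-p_n)\to\infty$ (Daouia et al., 2011). Their simulations lie far outside that range.

Existing results do not explain this. Girard and Stupfler (2015, 2017) described extreme population quantiles. For laws with finite variance they also proposed a different estimator, based on the covariance matrix, and proved its asymptotic normality. Paindaveine and Virta (2021) and Singha, Kratz and Vadlamani (2026) obtained the direction and growth of extreme quantiles under weak assumptions. For the sample quantile, Singha, Kratz and Vadlamani (2023) found the almost sure first-order size when the variance is finite and $n(1-\|u_n\|)^3\to\infty$. We know of no earlier result on the coverage of (1.1) as $\|u_n\|\to1$, with or without covariates.

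Here we determine, under the conditions of Section 2, exactly which index sequences give correct coverage. The criterion involves only $1-\|u_n\|$, the local sample size, and the conditional law of $\|Y\|$. When it fails, the ellipsoid undercovers at some level.

Three tools are borrowed. Our norming constant is a variant of the $K$-function of Klass (1980). Computing moments of self-normalized sums by Laplace transforms comes from work on Student's statistic; see Logan et al. (1973), Giné, Götze and Mason (1997) and Jonsson (2010). The Hellinger reduction to an ideal local sample is also known; see Bugni, Canay and Kim (2026).

Section 2 states the results. Section 3 works out power tails, Section 4 returns to the computations of Cheng and De Gooijer, and Section 5 summarizes. The proofs are in the Appendix. Limits are taken as $n\to\infty$ unless stated otherwise.

## 2 Main Result

The point $x$ is fixed. From now on $Y$ has the conditional density $f=f(\cdot|x)$, and

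$$N_n=nh_n^s,\qquad \bar F(t)=\mathbb P(\|Y\|>t),\qquad T_j(t)=\mathbb E\min(1,\|Y\|/t)^j .$$

CONDITION 1. *$K$ is a bounded probability density vanishing outside a ball of radius $R_K$ about the origin. The density $g$ of $X$ is continuous and positive at $x$. Also $h_n\to0$ and $N_n\to\infty$.*

CONDITION 2. *$N_n\sup_{\|x'-x\|\le R_Kh_n}\int\{f(y|x')^{1/2}-f(y|x)^{1/2}\}^2dy\to0$.*

CONDITION 3. *$f$ is bounded, and there is a constant $C$ such that*

*i) $f(y)\le C\|y\|^{-d}\,T_5(\|y\|)$ for $y\ne0$;*

*ii) $\mathbb E\log_+(\|Y\|/t)\le C\,T_4(t)$ for $t\ge1$.*

Condition 2 is an undersmoothing condition. It follows from Conditions 1, 2 and 4 of Cheng and De Gooijer (2004).

Condition 3 i) holds for every bounded density of order $O(\|y\|^{-d-5})$. It also holds for every bounded elliptical density with a nonincreasing generator, since then $f(y)\le C\|y\|^{-d}\bar F(\|y\|/C)$. It excludes heavy tails concentrated near a ray, such as those produced by independent Cauchy coordinates. Condition 3 ii) holds if $\mathbb E\|Y\|^4<\infty$, or if $\bar F$ is regularly varying with negative index. It excludes slowly varying tails.

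Let $u_n$ be any nonrandom sequence in the open unit ball, and put $\varepsilon_n=1-\|u_n\|$. Define $\rho_n$ and $V_n$ by

$$T_2(\rho_n)=\varepsilon_n,\qquad V_n=\min(1,\|Y\|/\rho_n)^2,$$

with $\rho_n=0$ and $V_n=1$ if $u_n=0$. Thus $\mathbb EV_n=\varepsilon_n$. With $\psi(v)=v^2/(1+v)$, define $b_n$ and $\beta_n$ by

$$N_n\,\mathbb E\psi(V_n/b_n)=1,\qquad \beta_n=b_n/(N_n\varepsilon_n).$$

**Theorem 2.1.** *Under Conditions 1 to 3, the following statements are equivalent.*

*(a) $W_n(u_n)$ converges in distribution to $\chi_d^2$.*

*(b) For every $\alpha\in(0,1)$, $\liminf\mathbb P\{W_n(u_n)\le\chi^2_d(\alpha)\}\ge1-\alpha$.*

*(c) For every $\eta>0$,*

$$\frac{N_n}{b_n}\,\mathbb E\big[V_n\mathbb 1\{V_n>\eta b_n\}\big]\to0.\tag{2.1}$$

*If (c) holds, then (a) also holds with $\hat\Sigma_n$ replaced by $\tilde\Sigma_n$.*

Thus a single Lindeberg-type condition on the scalar $V_n$ decides the question, and the direction of $u_n$ plays no role. The proof rests on a Bahadur type representation with two different scales. Write $D_1=\mathbb EP(Y-Q(u_n|x))$.

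**Theorem 2.2.** *Assume Conditions 1 to 3, $\|u_n\|\to1$ and $\beta_n\to0$. The last requirement is implied by (2.1). Then $\|Q(u_n|x)\|$ has exact order $\rho_n$, and*

$$\hat Q_n(u_n|x)-Q(u_n|x)=D_1^{-1}\sum_iw_{n,i}\{U(Y_i-Q(u_n|x))+u_n\}+R_n .$$

*Along $u_n$, the left side is $O_p(\rho_n\beta_n)$ and $R_n$ is $o_p(\rho_n\beta_n)$. Orthogonally to $u_n$, they are $O_p(\rho_n\sqrt{\varepsilon_n/N_n})$ and $o_p(\rho_n\sqrt{\varepsilon_n/N_n})$, respectively.*

Three consequences make the criterion explicit.

**Corollary 2.3.** *Assume Conditions 1 to 3. If*

$$\bar F(t)=o(T_4(t))\qquad(t\to\infty),\tag{2.2}$$

*in particular if $\mathbb E\|Y\|^4<\infty$, then*

$$\sup_{\|u\|<1}\ \sup_{0<\alpha<1}\big|\mathbb P\{W_n(u)\le\chi_d^2(\alpha)\}-(1-\alpha)\big|\to0.\tag{2.3}$$

*Conversely, if $N_{n+1}=O(N_n)$, then (2.3) implies (2.2).*

Relation (2.2) says that $\|Y\|^2$ is in the domain of attraction of the normal law.

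**Corollary 2.4.** *Assume Conditions 1 to 3 and $T_4(t)=O(\bar F(t))$ as $t\to\infty$. The latter holds if $\bar F$ is regularly varying with index in $(-4,0)$. Then (a) holds if and only if $N_n\bar F(\rho_n)\to\infty$.*

**Corollary 2.5.** *Assume Condition 1. Then (a) holds for every conditional law satisfying Conditions 2 and 3 if and only if $\liminf N_n(1-\|u_n\|)^2>0$.*

These results include a fixed index and $d=2$. In that case Cheng and De Gooijer needed $\mathbb E\|Y-Q\|^{-2}<\infty$ to use $D_{1,n}$, which fails whenever $f$ is continuous and positive at $Q$. No such assumption is made here.

## 3 Examples

Suppose that Conditions 1 to 3 hold, $\varepsilon_n\to0$, and $\bar F(t)$ has exact order $t^{-\nu}$. Multivariate Student laws with $\nu$ degrees of freedom are of this kind. Corollaries 2.3 and 2.4 give the following table.

| Tail index | Order of $\rho_n$ | Coverage is correct at all levels iff |
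|---|---|---|
| $0<\nu<2$ | $\varepsilon_n^{-1/\nu}$ | $N_n\varepsilon_n\to\infty$ |
| $\nu=2$ | $\{\varepsilon_n^{-1}\log(1/\varepsilon_n)\}^{1/2}$ | $N_n\varepsilon_n/\log(1/\varepsilon_n)\to\infty$ |
| $2<\nu<4$ | $\varepsilon_n^{-1/2}$ | $N_n\varepsilon_n^{\nu/2}\to\infty$ |
| $\nu\ge4$ | $\varepsilon_n^{-1/2}$ | no restriction |

The univariate rule is correct only in the first row. It is too optimistic in the next two rows and unnecessary in the last.

Informally, estimating an extreme geometric quantile amounts to estimating a variance from data winsorized at $\rho_n$. With four moments, the winsorizing does not matter. With fewer, the normal approximation needs many observations to reach $\rho_n$. As $\nu$ increases from 2 to 4, the order of $\rho_n$ stays the same while such observations become rarer.

## 4 Application

The simulations of Cheng and De Gooijer use Gaussian data, $N_n=n^{0.39}$, $n\le500$ and $u=(-0.8,-0.58)^T$. Here $1-\|u\|\approx0.012$, so $N_n\varepsilon_n<0.14$. Their model and bandwidth satisfy Conditions 2 and 3. Corollary 2.3 therefore justifies the ellipsoids asymptotically in this regime, provided that a compactly supported kernel replaces their Gaussian one.

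Their blood pressure analysis uses the same value of $\|u\|$ and 378 subjects. The rule of Corollary 2.5 calls for a local sample size of order $(1-\|u\|)^{-2}$, which is about 7000. Their bands thus rest on the responses having light tails. These comparisons concern orders of magnitude and are not finite-sample guarantees.

## 5 Summary

Under Conditions 1 to 3, the ellipsoid (1.1) has correct asymptotic coverage at all levels exactly when (2.1) holds. Four moments suffice for every index sequence, whereas the range that is safe for all admissible laws ends at $1-\|u\|\asymp(nh_n^s)^{-1/2}$.

For $\tilde\Sigma_n$ we proved sufficiency for all kernels in Condition 1, but necessity only for the uniform kernel. Statement (2.3) is uniform in the index; it does not assert simultaneous coverage.

## Appendix A: Proofs of the Main Results

### A.1 Some lemmas

We drop the subscript $n$ and pass to subsequences freely. The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the auxiliary parameters $\eta,\delta,\Lambda$, unless this is indicated.

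All statistics depend only on the pairs $(K_i,Y_i\mathbb 1\{K_i>0\})$. Compare their joint law with the law they have when each $Y_i$ has density $f$ and is independent of $X_i$. Squared Hellinger distances are subadditive over independent observations. By Condition 2, the total variation distance therefore tends to zero, and **we work in the second model**.

Call $i$ *local* if $K_i>0$, and write $\sum'$ for sums over local indices. Then $\mathbb E\sum'\phi(Y_i)\le CN\,\mathbb E\phi(Y)$ for $\phi\ge0$, and $n\mathbb EK_1^j/N\to\kappa_j:=g(x)\int K^j$.

With probability tending to one the local responses are not collinear, and then $\hat q=\hat Q_n(u|x)$ is unique (Paindaveine and Virta, 2021, Theorem 1). The map $\theta\mapsto\mathbb EU(\theta-Y)$ is a homeomorphism of $\mathbb R^d$ onto the open unit ball, with inverse $Q(\cdot|x)$ (Koltchinskii, 1997).

We interpret $a^TM^{-1}a$ as

$$\mathcal W(a,M)=\sup_v\{2v^Ta-v^TMv\}.$$

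This function is lower semicontinuous and invariant under $(a,M)\mapsto(Ha,HMH^T)$ for invertible $H$. It is at least $(v^Ta)^2/v^TMv$ for each $v$.

We record four inequalities. First, $T_2(\Lambda t)\le T_2(t)/\Lambda+\bar F(\sqrt\Lambda\,t)$, so Condition 3 ii) gives

$$\bar F(\Lambda t)\le T_2(\Lambda t)\le CT_2(t)/\log\Lambda\qquad(t\ge1,\ \Lambda\ge2).\tag{A.1}$$

Next, $\psi$ is convex and lies between $\frac12\min(v,v^2)$ and $\min(v,v^2)$. Since $V\le1$, the definition of $b$ and Jensen's inequality give, for $N\ge2$,

$$\varepsilon\sqrt{N/2}\le b\le\min(N\varepsilon,\sqrt{N\varepsilon}),\qquad b^2\le N\mathbb EV^2\le b(b+1),\tag{A.2}$$

$$1\le\eta/\beta+(N/b)\,\mathbb E[V\mathbb 1\{V>\eta b\}].\tag{A.3}$$

Hence (2.1) implies $\beta\to0$. Also, (2.1) is trivially true when $b\to\infty$. Finally,

$$\|U(a)-U(a')\|\le2\|a-a'\|/\|a'\|\qquad(a'\ne0).\tag{A.4}$$

This remains true at $a=0$ if $U(0)$ is replaced by any vector of the closed unit ball.

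Call a Borel set *$\delta$-thin* if, for every $l>0$, its intersection with $\{l/2<\|y\|\le l\}$ has volume at most $\delta l^d$.

**Lemma A.1.** *Let $t\ge1$ and $V^{(t)}=\min(1,\|Y\|/t)^2$. Let $\chi\geq0$ be such that $\chi(v)/v$ is nondecreasing and $\chi(v)/v^2$ is nonincreasing. For every $\delta$-thin set $\mathcal T$,*

$$\mathbb E[\chi(V^{(t)})\mathbb 1\{Y\in\mathcal T\}]\le C\delta\,\mathbb E\chi(V^{(t)}).$$

*Moreover, for $0<\delta<1$, the following sets are $C\delta$-thin:*

*i) $\{y:|\angle(a,U(q-y))-\vartheta|\le\delta\min(1,\|y\|/\|q\|)\}$, where $\|a\|=1$, $q\ne0$ and $\vartheta\in[0,\pi]$;*

*ii) the set of $y$ within distance $\delta\|y\|$ of a given line.*

*Proof.* Put $\phi(l)=\chi(\min(1,l/t)^2)$. On the shell $\{l/2<\|y\|\le l\}$ we have $f\le Cl^{-d}T_5(l)$. Integrating over shells against $dl/l$ bounds the left side by $C\delta\int_0^\infty\phi(l)T_5(l)\,dl/l$. For each $R>0$, the two monotonicity assumptions give

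$$\int_0^\infty\phi(l)\min(1,R/l)^5\frac{dl}l\le\tfrac32\phi(R)+\chi(1)\log_+(R/t).$$

Put $R=\|Y\|$ and take expectations. Condition 3 ii) and $\chi(1)T_4(t)\le\mathbb E\chi(V^{(t)})$ then prove the inequality.

For i), put $\varsigma=l/(\|q\|+l)$. If $\|y\|\le l$, then $U(q-y)$ lies within $4\varsigma$ of $U(q)$, by (A.4). The directions concerned also lie in a band of latitudes about $a$ of angular width at most $4\delta\varsigma$. Each latitude meets a ball of radius $4\varsigma$ in $(d-2)$-dimensional measure at most $C\varsigma^{d-2}$. So these directions have surface measure at most $C\delta\varsigma^{d-1}$. In polar coordinates about $q$, the volume is at most $C\delta\varsigma^{d-1}\,l(\|q\|+l)^{d-1}=C\delta l^d$. For ii), the volume is at most $C(\delta l)^{d-1}l$. □

Let $e=u/\|u\|$, or any unit vector if $u=0$. Use orthonormal coordinates $y=(y_\perp,y_e)$ with last axis $e$. Put

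$$q=Q(u|x),\quad r=\|q\|,\quad \xi=U(q-Y),\quad\omega=1-\xi_e,\quad\bar V=V+\varepsilon,\quad\lambda=\rho/\|q-Y\|.$$

Since $\mathbb E\xi=u$, we have $\mathbb E\xi_\perp=0$ and $\mathbb E\omega=\varepsilon$.

**Lemma A.2.** *Suppose that $\varepsilon\to0$. For large $n$:*

*(a) $r\asymp\rho$, $\|q/r-e\|\le C\sqrt\varepsilon$, and $\|\xi_\perp\|^2\le\|\xi-e\|^2=2\omega\le C\bar V$.*

*(b) $\mathbb E\xi_\perp\xi_\perp^T\succeq c\varepsilon I_{d-1}$.*

*(c) Off a $C\delta$-thin set, $\omega\ge c\delta^2V$. For each unit vector $a$, off a $C\delta$-thin set, $|\langle a,\xi-u\rangle|\ge c\delta^2V$.*

*(d) $f\le C\rho^{-d}\mathbb EV^2$ on $\{\|y-q\|\le c\rho\}$. Consequently $\mathbb E[(1+\lambda)\bar V]\le C\varepsilon$, and $\mathbb E[\lambda\mathbb 1\{\lambda>\Lambda\}]\le C\varepsilon/\Lambda$ for large $\Lambda$.*

*Proof.* We have $r\to\infty$. On $[0,\pi]$, $|\cos\vartheta'-\cos\vartheta|\ge2(\vartheta'-\vartheta)^2/\pi^2$. Apply Lemma A.1 i) with $(a,\vartheta)=(e,0)$, and again with $\cos\vartheta=\langle a,u\rangle$. This gives (c) with $V^{(r)}$ in place of $V$. Taking $\delta$ small and $\chi(v)=v$, we get $\varepsilon=\mathbb E\omega\ge cT_2(r)$.

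In the other direction, (A.4) gives $\|\xi-q/r\|^2\le4V^{(r)}$. Hence $\varepsilon\le1-\|u\|^2=\mathbb E\|\xi-u\|^2\le4T_2(r)$. So $T_2(r)\asymp T_2(\rho)$, and (A.1) yields $r\asymp\rho$ and $V^{(r)}\asymp V$. This proves (c). Part (a) follows from $\|q/r-e\|\le\mathbb E\|\xi-q/r\|+\varepsilon\le C\sqrt\varepsilon$.

For (b), take a unit vector $a\perp e$ and $\vartheta=\pi/2$. Off a $C\delta$-thin set, $\langle a,\xi\rangle^2\ge c\delta^2V$, and Lemma A.1 applies.

The first claim of (d) follows from Condition 3 i) and $T_5\le T_4$. The others follow by integration, using $d\ge2$ and $\mathbb EV^2\le\varepsilon$. □

We call $\varepsilon\to0$ the *extreme case* and $\liminf\varepsilon>0$ the *central case*. In the central case $b\to\infty$, so (2.1) holds. Moreover $q$ is bounded, and $D_1$ and $\operatorname{Cov}(\xi)$ have eigenvalues bounded away from zero and infinity, because $f$ is a bounded density.

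In the central case we **redefine** $\rho=1$ and $V\equiv\varepsilon$, and with them $b\asymp\sqrt N$, $\beta$, $\bar V$ and $\lambda$. Then (2.1), (A.2), the last claim of (a), and parts (b) and (d) hold in this case too.

Introduce the scalings

$$A=\operatorname{diag}(\sqrt{N\varepsilon}\,I_{d-1},\,b),\qquad B=\rho\operatorname{diag}(\sqrt{\varepsilon/N}\,I_{d-1},\,\beta).$$

Put $\zeta_i=A^{-1}(\xi_i-u)$, $S=\sum K_i\zeta_i$ and $M_j=\sum K_i^j\zeta_i\zeta_i^T$ for $j=1,2$. Let $\hat M_j$ be $M_j$ with $\hat q$ in place of $q$. Finally put

$$J=NA^{-1}D_1B,\qquad\hat J=A^{-1}\sum K_iP(\hat q-Y_i)B,\qquad\hat z=B^{-1}(\hat q-q).$$

By invariance, $W_n=\mathcal W(\hat J\hat z,\hat M_2)$.

**Lemma A.3.** *Suppose that $\beta\to0$. Then $J$ and $J^{-1}$ are bounded, $S$ and $M_j$ are $O_p(1)$, and*

$$\hat z=-(\kappa_1J)^{-1}S+o_p(1),\qquad\hat J=\kappa_1J+o_p(1),\qquad\hat M_j=M_j+o_p(1).$$

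*Proof. Step 1: moments.* Since $\psi(v+v')\le2\psi(v)+2\psi(v')$, Jensen's inequality gives $N\mathbb E\psi(\bar V/b)\le4$. Hence

$$N\mathbb E[\bar V^2\mathbb 1\{\bar V\le b\}]\le8b^2,\qquad N\mathbb E[\bar V\mathbb 1\{\bar V>b\}]\le8b.$$

Splitting at $\bar V=b$, we obtain, whenever $|\phi(Y)|\le\bar V$,

$$\sum_i\{K_i\phi(Y_i)-\mathbb EK_i\phi(Y_i)\}=O_p(b),\qquad{\sum}'\,\bar V_i^2=O_p(b^2).\tag{A.5}$$

Now $|\zeta_e|\le C\bar V/b$ and $\|\zeta_\perp\|^2\le C\bar V/(N\varepsilon)$. So $S$ and $M_j$ are $O_p(1)$. For each $\eta>0$ and large $n$, we also get

$$N\mathbb E[\|\zeta_\perp\|^2\mathbb 1\{\|\zeta_\perp\|>\eta\}]\le C\beta\to0.\tag{A.6}$$

*Step 2: the Hessian at $q$.* Let $\mathcal J(\theta)=NA^{-1}P(\theta-Y)B$, so that $J=\mathbb E\mathcal J(q)$. Its blocks are

$$\mathcal J_{\perp\perp}=\rho P_{\perp\perp},\quad\mathcal J_{\perp e}=a_1\rho P_{\perp e},\quad\mathcal J_{e\perp}=a_2\rho P_{e\perp},\quad\mathcal J_{ee}=\rho P_{ee}/\varepsilon .$$

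By (A.2), $a_1=\beta\sqrt{N/\varepsilon}\le1/\varepsilon$ and $a_2=\sqrt{N\varepsilon}/b\le\sqrt{2/\varepsilon}$.

In the extreme case, let $\mathcal J^0$ have the single nonzero block $\mathcal J^0_{\perp e}=-a_1(\rho/r)\xi_\perp$, which has mean zero. In the central case let $\mathcal J^0=0$. At $q$ we have $\rho P_{\perp e}=-\lambda\xi_\perp\xi_e$ and $\rho P_{ee}=\lambda\|\xi_\perp\|^2$. In the extreme case, $|\lambda\xi_e-\rho/r|\le C(1+\lambda)\bar V^{1/2}$. In both cases it follows that

$$\|\mathcal J(q)-\mathcal J^0\|\le C(1+\lambda)\bar V/\varepsilon.\tag{A.7}$$

Thus $J$ is bounded. In the central case $J^{-1}$ is clearly bounded.

In the extreme case, the same estimate gives $\rho\|(D_1)_{\perp e}\|\le C\varepsilon$, so $J_{e\perp}=O(\sqrt\varepsilon)\to0$. Also $J_{\perp\perp}\succeq cI$, because $\mathbb E\lambda\ge c$ and $\mathbb E\lambda\|\xi_\perp\|^2\to0$. By Lemma A.2(b) and (A.1), a large fixed $\Lambda_0$ gives $\mathbb E[\|\xi_\perp\|^2\mathbb 1\{\|Y\|\le\Lambda_0\rho\}]\ge c\varepsilon$. On this event $\lambda$ is bounded below, so $J_{ee}\ge c$. Hence $J^{-1}$ is bounded.

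Put $\Lambda=\beta^{-1/4}$. Call an observation *close* if $\lambda>\Lambda$, and *remote* otherwise. By Lemma A.2(d),

$$(N\varepsilon)^{-1}{\sum_{\rm close}}'\,\lambda_i=o_p(1).\tag{A.8}$$

The sum $N^{-1}\sum K_i\mathcal J_i^0$ is $O_p(a_1\sqrt{\varepsilon/N})=O_p(\beta)$, and its close part is $o_p(1)$ by (A.8). Apply (A.5) and (A.7) to the remote part of $\mathcal J(q)-\mathcal J^0$. Its fluctuation is $O_p(\Lambda\beta)$, and the omitted mean is $O(1/\Lambda)$. Therefore

$$N^{-1}\sum_{\rm remote}K_i\mathcal J_i(q)=\kappa_1J+o_p(1).\tag{A.9}$$

*Step 3: moving away from $q$.* Fix $L$, on which the constants may now depend. Let $\theta=q+\Delta$, where $\Delta=Bz$ and $\|z\|\le L$. By (A.2),

$$\|\Delta\|\le C\beta\rho,\qquad\|\Delta_\perp\|\le C\rho\sqrt{\varepsilon/N}\le C\beta\rho\sqrt\varepsilon .$$

Write $\xi(\theta)=U(\theta-Y)$ and $k=\|q-Y\|/\|\theta-Y\|$. For remote $Y$ we have $k=1+O(\Lambda\beta)$. The sine of the angle between $\xi(\theta)$ and $\xi$ is at most $(\|\Delta_\perp\|+\|\Delta\|\,\|\xi_\perp\|)/\|\theta-Y\|$. Since $\xi_e=1-\|\xi-e\|^2/2$, it follows that

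$$\|\xi(\theta)-\xi\|\le C\Lambda\beta\bar V^{1/2},\qquad|\xi_e(\theta)-\xi_e|\le C\Lambda\beta\bar V.\tag{A.10}$$

Let $\varrho=r/\|\theta\|$ in the extreme case and $\varrho=1$ in the central case. Then $\varrho=1+O(\beta)$, and for remote $Y$

$$k=\varrho+O(\Lambda\beta\bar V^{1/2}).$$

This is immediate in the central case and when $\|Y\|>r/2$, since then $\bar V\ge c$. Otherwise it holds because $\log\|\cdot-Y\|-\log\|\cdot\|$ has gradient $O(\|Y\|/r^2)$ on the segment from $q$ to $\theta$.

Now use the identity

$$\rho P_{\perp e}(\theta-Y)=-\lambda k^2\,(\xi_\perp+\Delta_\perp/\|q-Y\|)\,\xi_e(\theta).$$

Its right side equals $\varrho^2\rho P_{\perp e}(q-Y)+O(\Lambda^2\beta\bar V+\Lambda^2\sqrt{\varepsilon/N})$. By (A.10), the blocks $\rho P_{\perp\perp}$, $\rho P_{e\perp}$ and $\rho P_{ee}$ change by $O(\Lambda^2\beta)$ times $1$, $\bar V^{1/2}$ and $\bar V$, respectively. Multiplying the other three blocks at $q$ by $\varrho^2$ changes them by no more than that. Since $a_1\sqrt{\varepsilon/N}=\beta$ and $\bar V\ge\varepsilon$, we conclude that

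$$\mathcal J(\theta)=\varrho^2\mathcal J(q)+O(\Lambda^2\beta\,\bar V/\varepsilon)$$

for remote $Y$. The factor $\varrho$ is the same for all observations, and $\Lambda^2\beta\to0$. Therefore (A.9) holds with $\theta$ in place of $q$, uniformly in $\|z\|\le L$.

For close $Y$, (A.4) and $\|A^{-1}\|=1/b$ give

$$\|A^{-1}\{\xi(\theta)-\xi\}\|\le C\lambda/(N\varepsilon).\tag{A.11}$$

*Step 4: the estimator.* Let $\Psi(z)=A^{-1}\sum K_i\{\xi_i(q+Bz)-u\}$, where $U(0)$ ranges over the closed unit ball. This is a rescaled subdifferential of the objective function. It is upper hemicontinuous, with compact convex values.

Integrate the uniform version of (A.9) along segments, and use (A.8) and (A.11) for the close observations. This gives

$$\Psi(z)=S+\kappa_1Jz+o_p(1)$$

uniformly in $\|z\|\le L$. For large $L$, the map $z\mapsto z-(\kappa_1J)^{-1}\Psi(z)$ therefore sends this ball into itself with probability close to one. By Kakutani's theorem, $0\in\Psi(z)$ at some point of the ball. By uniqueness this point is $\hat z$, and its expansion follows.

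Further, (A.10), (A.5), (A.11) and (A.8) give $\sum'\|A^{-1}\{\xi_i(\hat q)-\xi_i\}\|^2=o_p(1)$. So $\hat M_j=M_j+o_p(1)$, by the Cauchy–Schwarz inequality.

*Step 5: the estimated Hessian.* It remains to bound the close part of $\hat J$. It is at most

$$C(N\varepsilon)^{-1}{\sum_{\rm close}}'\,\rho/\|\hat q-Y_i\|.$$

Work on the event $\|\hat z\|\le L$, where $\|\hat q-q\|\le C_L\beta\rho$. Terms with $\|Y_i-q\|\ge2C_L\beta\rho$ are controlled by (A.8). Let $\mathcal N$ be the number of local indices with $\|Y_i-q\|<2C_L\beta\rho$. By Lemma A.2(d) and (A.2), which gives $b\beta\le1$,

$$\mathbb E\mathcal N\le CN\mathbb EV^2\beta^d\le Cb(b+1)\beta^2\le C.$$

If $b$ is bounded, then $\mathbb E\mathcal N\to0$ and we are done.

Suppose that $b\to\infty$. Put $q_i^*=q-B(\kappa_1J)^{-1}(S-K_i\zeta_i)$, which is independent of $(K_i,Y_i)$. Since $\|K_i\zeta_i\|\le C/b$, Step 4 gives $\max_i\|\hat q-q_i^*\|=o_p(\beta\rho)$. Condition on $q_i^*$ and take a union bound over $i$. The probability that one of the $\mathcal N$ points lies within $\eta\beta\rho$ of $\hat q$ is then at most

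$$CN\mathbb EV^2(2\eta\beta)^d+o(1)\le C\eta^2+o(1).$$

Outside this event, these points contribute at most $C\mathcal N/(\eta b)=o_p(1)$. Letting $\eta\downarrow0$ completes the proof. □

The next lemma covers the range in which linearization is unavailable. We condition on the absence of large observations.

**Lemma A.4.** *If $\liminf\beta>0$, then statement (b) of Theorem 2.1 fails.*

*Proof.* By (A.2), $N\varepsilon\le C$, so we are in the extreme case. By (A.3), $\mathbb E[V\mathbb 1\{V>cN\varepsilon\}]\ge c\varepsilon$.

Define $l\to\infty$ by $NT_2(l)=1$. Then

$$l^2\le CN\varepsilon\rho^2.\tag{A.12}$$

If $l\le\rho$, this holds because $t^2T_2(t)$ is nondecreasing. If $l>\rho$, then $1\le N\varepsilon\le C$, and (A.1) gives $l\le C\rho$.

Fix a small $\eta>0$ and put $t=l\sqrt\eta$. Then $t^2/\rho^2\le C\eta N\varepsilon$, and (A.1) gives $NT_2(t)\ge c\log(1/\eta)$. For small $\eta$, the event $\{V>cN\varepsilon\}$ implies $\|Y\|>t$. So Lemmas A.1 and A.2(c) give a constant $c_1>0$, independent of $\eta$, such that

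$$\mathbb E[\omega\mathbb 1\{\|Y\|>t\}]\ge c_1\varepsilon.\tag{A.13}$$

Let $\mathcal E$ be the event that every local response has norm at most $t$. Then $\mathbb P(\mathcal E)\ge\exp\{-CN\bar F(t)\}$. Along a subsequence, the probability measures $N\min(1,v)\,\mathbb P(\|Y\|^2/l^2\in dv)$ converge weakly on $[0,\infty]$. The quantity $\eta N\bar F(t)$ is at most the integral of $\min\{v/\eta,\ \eta/\min(1,v)\}$ against them. This function is continuous, is bounded by one, and tends to zero pointwise as $\eta\downarrow0$. Hence

$$\liminf_n\mathbb P(\mathcal E)\ge\exp\{-o(1/\eta)\}\qquad(\eta\downarrow0).\tag{A.14}$$

Given $\mathcal E$ and the weights, the local responses are independent, with the law of $Y$ conditioned on $\|Y\|\le t$. Also $\max_iw_{n,i}\le C/N$ with conditional probability tending to one. Put $m(z)=\frac12\sum w_{n,i}\|Y_{i\perp}-z\|^2$. We claim that, for small $\eta$ and large $n$, with conditional probability at least $1/2$,

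$$\max_iw_{n,i}\le C/N,\qquad\sum w_{n,i}\omega_i\le(1-c_1/2)\varepsilon,\qquad\min_zm(z)\ge ct^2T_2(t).\tag{A.15}$$

For the second bound, note that $\omega_i\le C\eta N\varepsilon$ on $\mathcal E$. The variance of the sum is therefore at most $C\eta\varepsilon^2$, and (A.13) and Chebyshev's inequality apply.

For the third, choose a fixed $\Lambda_0$ with $\bar F(t)\le T_2(t/\Lambda_0)/2$, using (A.1). Then $\mathbb E[V^{(t)}\mathbb 1\{\|Y\|\le t\}]\ge T_2(t)/(2\Lambda_0^2)$. Let $\bar y$ and $\sigma^2$ be the mean and total variance of $Y_\perp$ under the conditioned law. Lemma A.1, applied to the set in ii) for the line $\{y_\perp=\bar y\}$, gives $\sigma^2\ge ct^2T_2(t)$. The statistic $m(\bar y)$ has relative variance at most $C/(NT_2(t))$, and $\sum w_{n,i}Y_{i\perp}-\bar y$ has mean square at most $C\sigma^2/N$. This proves the claim.

We now argue deterministically on $\mathcal E$, assuming (A.15). Optimality gives $\sum w_{n,i}\hat\xi_i=u$, where $\hat\xi_i$ is a subgradient of $\|\cdot-Y_i\|$ at $\hat q$. Put $\hat\omega_i=1-\hat\xi_{ie}$, so that $\hat\omega_i\ge\|\hat\xi_{i\perp}\|^2/2$. Then

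$$\varepsilon=\sum w_{n,i}\hat\omega_i\ge m(\hat q_\perp)/(\|\hat q\|+t)^2 .$$

Since $T_2(t)/\varepsilon\ge c\log(1/\eta)$, the ratio $t/\|\hat q\|$ is small. In particular, $\hat q$ is not a local data point.

The equation $\sum w_{n,i}\hat\xi_{i\perp}=0$ says that $\hat q_\perp$ minimizes $\sum w_{n,i}\|Y_{i\perp}-z\|^2/\|\hat q-Y_i\|$ over $z$. So $\|\hat q_\perp\|\le t$, and the equation along $e$ forces $\hat q_e>0$.

Let $\delta$ bound $t/\hat q_e$ and $(t+\|q_\perp\|)/q_e$. By the above and Lemma A.2(a), $\delta$ is as small as we wish once $\eta$ is small and $n$ is large. For $\theta\in\{q,\hat q\}$ and local $i$,

$$\|\theta-Y_i\|=\theta_e\{1+O(\delta)\},\qquad1-U(\theta-Y_i)_e=\frac{\|\theta_\perp-Y_{i\perp}\|^2}{2\theta_e^2}\{1+O(\delta)\}.$$

These formulas and the minimizing property of $\hat q_\perp$ give

$$\varepsilon\hat q_e^2\{1+O(\delta)\}=m(\hat q_\perp)\le\{1+O(\delta)\}m(q_\perp)\le\{1+O(\delta)\}(1-c_1/2)\varepsilon q_e^2.$$

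Thus $\hat q_e\le(1-c)q_e$. The triangle inequality also gives $\|\hat q_\perp-q_\perp\|\le C\sqrt\varepsilon\,q_e$. Moreover,

$$(D_{1,n})_{ee}=\sum w_{n,i}\frac{\hat\omega_i(2-\hat\omega_i)}{\|\hat q-Y_i\|}\ge\frac\varepsilon{\hat q_e},$$

$$(D_{1,n})_{\perp e}=-\sum w_{n,i}\hat\xi_{i\perp}\Big(\frac{\hat\xi_{ie}}{\|\hat q-Y_i\|}-\frac1{\hat q_e}\Big)=O\Big(\frac{\delta\sqrt\varepsilon}{\hat q_e}\Big).$$

Hence $|e^TD_{1,n}(\hat q-q)|\ge c\varepsilon q_e/\hat q_e$. On the other hand,

$$e^T\hat\Sigma_ne\le(C/N)\sum w_{n,i}\hat\omega_i^2\le C\varepsilon t^2/(N\hat q_e^2).$$

By (A.12), it follows that $W_n\ge cN\varepsilon\rho^2/t^2\ge c/\eta$.

So $W_n\ge c/\eta$ has asymptotic probability at least $\exp\{-o(1/\eta)\}$ along the subsequence, by (A.14). The $\chi^2_d$ tail decays exponentially, and therefore (b) fails at a level corresponding to a sufficiently small $\eta$. □

### A.2 Proof of Theorems 2.1 and 2.2

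Theorem 2.2 follows from Lemma A.2(a), the expansion of $\hat z$ in Lemma A.3, and $\sum K_i/N\to\kappa_1$ in probability. In Theorem 2.1, (a) obviously implies (b). Whenever $\beta\to0$, Lemma A.3 gives

$$W_n=\mathcal W(-S+o_p(1),\,M_2+o_p(1)).\tag{A.16}$$

*Proof that (c) implies (a).* It suffices to consider central and extreme subsequences. We know that $\beta\to0$. By (2.1), (A.6) and $\varepsilon/b\to0$,

$$N\mathbb E[\|\zeta\|\mathbb 1\{\|\zeta\|>\eta\}]\to0\qquad\text{for every }\eta>0.$$

Along a subsequence, the bounded matrices $N\mathbb E[\zeta\zeta^T\mathbb 1\{\|\zeta\|\le1\}]$ converge to some $\Sigma$. Since $\mathbb E\zeta=0$, the Lindeberg–Feller theorem applied to the truncated summands gives $S\Rightarrow N(0,\kappa_2\Sigma)$. Chebyshev's inequality gives $M_j\to\kappa_j\Sigma$ in probability.

We check that $\Sigma$ is nonsingular. This is clear in the central case. In the extreme case, let $a$ be a unit vector. Apply Lemma A.2(c) to the direction of $A^{-1}a$, whose norm is at least $|a_e|/b$. Off a $C\delta$-thin set, $|a^T\zeta|\ge c\delta^2|a_e|V/b$. Lemma A.1 with $\chi(v)=\psi(v/b)$ and a small fixed $\delta$ then gives

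$$a^T\Sigma a=\lim N\mathbb E\psi(|a^T\zeta|)\ge ca_e^2.$$

If $a_e=0$, then $a^T\Sigma a\ge c$ by Lemma A.2(b) and (A.6). So $\Sigma$ is nonsingular, and (A.16) proves (a).

Using $\tilde\Sigma_n$ amounts to replacing $\hat M_2$ by $\hat M_1\int K^2$. This has the same limit, because $\kappa_1\int K^2=\kappa_2$.

*Proof that (b) implies (c).* Suppose that (b) holds, and that the left side of (2.1) stays away from zero along a subsequence for some $\eta$. This subsequence is extreme. By Lemma A.4, applied along subsequences, we may assume that $\beta\to0$.

Lemmas A.1 and A.2(c), with $\chi(v)=\psi(v/b)$, transfer the failure of (2.1) from $V$ to $\omega$. Put $G_i=K_i\zeta_{i\perp}$ and $Z_i=K_i(\omega_i-\varepsilon)/b=-K_i\zeta_{ie}$. Then, for some $\eta'>0$,

$$\liminf n\,\mathbb E[Z_1\mathbb 1\{Z_1>\eta'\}]>0.\tag{A.17}$$

Also $Z_i\ge-C\varepsilon/b\to0$, and $n\mathbb E\psi(|Z_1|)$ is bounded.

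By (A.6) and Lemma A.2(b), along a further subsequence, $\sum G_i\Rightarrow G\sim N(0,\Gamma)$ with $\Gamma$ nonsingular. In addition, $\sum G_iG_i^T\to\Gamma$ and $\max_i\|G_i\|\to0$ in probability.

We may also assume that $\sum G_iZ_i$ converges in probability to a constant vector $\gamma$. Indeed, the terms with $|Z_i|\le1$ and $\|G_i\|\le1$ have bounded total mean, and their total variance tends to zero by (A.6). With probability tending to one, the remaining terms contribute at most $\max_i\|G_i\|\sum|Z_i|\mathbb 1\{|Z_i|>1\}=o_p(1)$.

Put $Z_i^0=Z_i-\gamma^T\Gamma^{-1}G_i$, so that $\sum G_iZ_i^0\to0$ in probability. By tightness, we may assume that $(\sum G_i,\sum Z_i^0,\sum(Z_i^0)^2)$ converges in distribution to some $(G,S_0,H_0)$. By (A.16) and the invariance and lower semicontinuity of $\mathcal W$, statement (b) implies that $G^T\Gamma^{-1}G+S_0^2/H_0$ is stochastically no larger than $\chi_d^2$. Here $S_0^2/H_0$ means $\int_0^\infty S_0^2e^{-tH_0}dt$. Taking expectations,

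$$\mathbb E[S_0^2/H_0]\le1.\tag{A.18}$$

We show that this is impossible. The measures $n\psi(|z|)\,\mathbb P(Z_1^0\in dz)$ have bounded mass. Along a subsequence they converge weakly on $[-\infty,\infty]$ to a finite measure $\mu$. By (A.6) and the lower bound on $Z_i$, the measure $\mu$ is carried by $[0,\infty]$. By (A.6) and (A.17), $\mu((0,\infty])>0$.

Since $\mathbb EZ_1^0=0$, for real $v$ and $t>0$ we obtain

$$\mathbb Ee^{{\rm i}vS_0-tH_0}=\exp\int\frac{e^{{\rm i}vz-tz^2}-1-{\rm i}vz}{\psi(z)}\,\mu(dz).$$

All integrands here and below are extended to $0$ and $\infty$ by continuity. Differentiating twice at $v=0$ gives

$$\mathbb E[S_0^2e^{-tH_0}]=e^{-\varphi(t)}\{\varphi'(t)+\Theta(t)^2\},$$

where

$$\varphi(t)=\int\frac{1-e^{-tz^2}}{\psi(z)}\,\mu(dz),\qquad\Theta(t)=\int\frac{z(1-e^{-tz^2})}{\psi(z)}\,\mu(dz).$$

The function $\Theta$ is positive and nondecreasing. Integration over $t$ yields

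$$\mathbb E[S_0^2/H_0]=1-e^{-\varphi(\infty)}+\int_0^\infty\Theta(t)^2e^{-\varphi(t)}dt.$$

If $\varphi(\infty)=\infty$, this exceeds one. If $\varphi(\infty)<\infty$, it is infinite. Either way (A.18) is contradicted. □

### A.3 Proofs of the corollaries

Here $V$ and $\rho$ have their original meaning from Section 2, and $\tau=\rho\sqrt b$.

*Proof of Corollary 2.3.* Statement (2.3) is equivalent to the validity of (a) for every index sequence.

Assume (2.2). Then $t^4T_4(t)=4\int_0^ty^3\bar F(y)\,dy$ is slowly varying. Karamata's theorem gives $\mathbb E[\|Y\|^2\mathbb 1\{\|Y\|>t\}]=o(t^2T_4(t))$. We need only verify (2.1) along subsequences on which $b$ is bounded. There

$$c\min(1,\|Y\|/\tau)^2\le V/b\le\|Y\|^2/\tau^2.$$

The lower bound gives $NT_4(\tau)\le C$, and hence $\tau\to\infty$. The upper bound shows that the left side of (2.1) is $o(NT_4(\tau))=o(1)$.

Conversely, choose $u_n$ so that $N_nT_4(\rho_n)=1$. Then $b_n\le1$ by (A.2), and (2.1) gives $N_n\bar F(\rho_n)\to0$. For large $t$, let $n$ be the last index with $\rho_n\le t$. Then

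$$\bar F(t)\le\bar F(\rho_n)=o(1/N_{n+1}),\qquad T_4(t)\ge T_4(\rho_{n+1})=1/N_{n+1},$$

which proves (2.2). □

*Proof of Corollary 2.4.* If $N\bar F(\rho)\to\infty$, then $b\to\infty$ by (A.2), so (2.1) holds.

Suppose instead that $N\bar F(\rho)$ is bounded along a subsequence. Then so is $b$, since $b^2\le NT_4(\rho)$. Choose $\eta$ with $\eta b<1$, so that $\{V>\eta b\}=\{\|Y\|>\tau\sqrt\eta\}$. If (2.1) held, we would have $N\bar F(\tau\sqrt\eta)\to0$. This would give

$$1=N\mathbb E\psi(V/b)\le\eta^2NT_4(\tau\sqrt\eta)+o(1)\to0,$$

a contradiction. □

*Proof of Corollary 2.5.* Let $\liminf N\varepsilon^2>0$. By Corollary 2.3 we may assume that $\mathbb E\|Y\|^4=\infty$, and it suffices to consider $\rho\to\infty$. For every fixed $t$,

$$\rho^2T_2(\rho)\le t^2+\{\bar F(t)\rho^4T_4(\rho)\}^{1/2}.$$

Hence $\varepsilon^2=o(T_4(\rho))$. So $NT_4(\rho)\to\infty$, and $b\to\infty$ by (A.2).

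Conversely, suppose that $N\varepsilon^2\to0$ along a subsequence $n_k$. At $n=n_k$, put $t_k=\min(\varepsilon^{-1/2},N^{0.3})$ and $p_k=t_k^3/N$. Then $p_k\to0$ and $t_k^4/N\to\infty$. Thin the subsequence so that

$$\sum_{j>k}p_j\le1/N_{n_k},\qquad\sum_{j<k}p_jt_j\le t_k^4/N_{n_k}.$$

Let the response be independent of the covariate, with density proportional to

$$(1+\|y\|)^{-d-3}\sum_kp_k\mathbb 1\{\|y\|\le t_k\}.$$

This density is bounded and radially nonincreasing, and $\bar F(\Lambda t)\le C\Lambda^{-3}\bar F(t)$ for $t,\Lambda\ge1$. So Conditions 2 and 3 hold. The variance is finite, and hence $\rho\asymp\varepsilon^{-1/2}\ge t_k$.

At $n=n_k$, use $\psi(v)\le v^2$ for the components $j\le k$ and $\psi(v)\le v$ for the others. This gives

$$N\mathbb E\psi(\|Y\|^2/t_k^2)\le CN\Big(t_k^{-4}\sum_{j\le k}p_jt_j+t_k^{-2}\sum_{j>k}p_j\Big)\le C.$$

Therefore $b\le Ct_k^2/\rho^2$. The event $\{\|Y\|>t_k/2\}$ has probability at least $c/N$, and on it $V\ge cb$. So (2.1) fails. □

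## References

Bugni, F.A., Canay, I.A., and Kim, D. (2026), "Approximating an ideal experiment with induced order statistics", arXiv:2603.07255.

Chaudhuri, P. (1996), "On a geometric notion of quantiles for multivariate data", *Journal of the American Statistical Association*, 91, 862-872.

Cheng, Y., and De Gooijer, J.G. (2004), "On the u-th geometric conditional quantile", Tinbergen Institute Discussion Paper 04-072/4. Published in *Journal of Statistical Planning and Inference*, 137 (2007), 1914-1930.

Chowdhury, J., and Chaudhuri, P. (2019), "Nonparametric depth and quantile regression for functional data", *Bernoulli*, 25, 395-423.

Daouia, A., Gardes, L., Girard, S., and Lekina, A. (2011), "Kernel estimators of extreme level curves", *Test*, 20, 311-333.

Giné, E., Götze, F., and Mason, D.M. (1997), "When is the Student t-statistic asymptotically standard normal?", *The Annals of Probability*, 25, 1514-1531.

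Girard, S., and Stupfler, G. (2015), "Extreme geometric quantiles in a multivariate regular variation framework", *Extremes*, 18, 629-663.

Girard, S., and Stupfler, G. (2017), "Intriguing properties of extreme geometric quantiles", *REVSTAT*, 15, 107-139.

Jonsson, F. (2010), "On the quadratic moment of self-normalized sums", *Statistics & Probability Letters*, 80, 1289-1296.

Klass, M.J. (1980), "Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions", *The Annals of Probability*, 8, 350-367.

Koltchinskii, V.I. (1997), "M-estimation, convexity and quantiles", *The Annals of Statistics*, 25, 435-477.

Logan, B.F., Mallows, C.L., Rice, S.O., and Shepp, L.A. (1973), "Limit distributions of self-normalized sums", *The Annals of Probability*, 1, 788-809.

Paindaveine, D., and Virta, J. (2021), "On the behavior of extreme d-dimensional spatial quantiles under minimal assumptions", in *Advances in Contemporary Statistics and Econometrics*, Springer; arXiv:2001.10877.

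Singha, S., Kratz, M., and Vadlamani, S. (2023), "Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths", arXiv:2306.10789.

Singha, S., Kratz, M., and Vadlamani, S. (2026), "Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth", arXiv:2603.04347.
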